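# ON THE ACCURACY OF COVARIANCE ESTIMATION REQUIRED FOR EFFICIENT KRIGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriging weights are usually computed from a covariance function fitted to the data that are to be interpolated. We determine how accurate this fit has to be. We consider a stationary Gaussian field whose spectral density decays smoothly like a power, observed at independent random sites in a bounded open set. The estimated spectral density stays within constant factors of the true one and is otherwise arbitrary. The fitted weights, regarded as fixed, are asymptotically efficient at every point if and only if the Kullback–Leibler divergence between the true and fitted laws of the $n$ observations, minimised over a scale factor, is $o_P(n)$. For estimators in a class with finite entropy integral, the same condition is necessary and sufficient for efficiency in actual mean squared error, which accounts for the double use of the data. Without the entropy restriction it is sufficient outside a set of vanishing volume. Putter & Young (2001) required contiguity, that is, a bounded divergence. We also show that their theorem is false without further hypotheses.

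*Mathematics Subject Classification.* Primary 62M20; secondary 62M30, 60G60.

*Key words and phrases.* Contiguity, infill asymptotics, Kullback–Leibler divergence, plug-in prediction, random design.

## 1. Introduction

Kriging predicts a random field $Z$ at a point $x_0$ by the weighted average of $Z(x_1),\dots,Z(x_n)$ that has the least mean squared error. The weights depend on the covariance function $C$. The user has to substitute an estimate $\hat C_n$, normally computed from the same observations. The resulting plug-in predictor is asymptotically efficient if the ratio of its mean squared error to the optimal one tends to one. How close to $C$ must $\hat C_n$ be for this to happen?

Earlier work follows two lines. The first replaces $C$ by one fixed, wrong covariance function. Stein (1988) proved efficiency when the two Gaussian measures are equivalent, and Stein (1990) related the loss to their symmetrised Kullback–Leibler divergence. Stein (1993) showed that, under a regularity condition, it suffices for the ratio of the spectral densities to have a positive limit at infinity. Kirchner & Bolin (2022) found necessary and sufficient conditions for efficiency uniformly over all linear predictands and for all admissible observation schemes. None of these results allows the wrong covariance to change with the data.

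The second line treats estimates. For the isotropic Matérn model with known smoothness in dimension at most three, Kaufman & Shaby (2013) studied prediction with an estimated variance, and Li (2022) proved efficiency of weights drawn from the posterior distribution. Bachoc (2014) treated consistent parametric estimators on increasing domains. Castruccio (2026) gives a general infill theory for estimating the parameters themselves.

The closest work to ours is Putter & Young (2001), whose criterion is free of any model. Their Theorem 2.1 asserts efficiency whenever the optimal error tends to zero and the true and fitted laws of $(Z(x_0),\dots,Z(x_n))$ are almost surely contiguous. By their Lemma 3.2, contiguity keeps the divergence between these laws bounded.

Our purpose is to replace contiguity by the exact condition. Two error ratios must be distinguished. The *frozen* ratio $F_n$ treats the fitted weights as constants, as if they were applied to an independent copy of the field. The *actual* ratio $R_n$ allows for their dependence on the observations. Assume that the spectral density is of Matérn type, that the sites are independent random points of a bounded open set $D$, and that the fitted spectral density is within constant factors of the true one. Theorem 2.1 then gives the following, in every dimension.

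* For any such estimator, $F_n\to1$ at every point of $D$ if and only if the divergence, minimised over a scale factor, is $o_P(n)$. Only the law of the observed values enters this condition.
* For any such estimator, the condition implies $R_n\to1$ outside a set of vanishing volume.
* For estimators in a class with finite entropy integral, the condition is necessary and sufficient for $R_n\to1$ at every point of $D$.

In this setting the admissible divergence thus grows from $O(1)$ to $o(n)$, and it cannot grow further. The equivalence is not a formality. As Bachoc (2018) points out, the divergence concerns only the observed sites and by itself says nothing about prediction elsewhere.

Section 2 states the theorem and proves the implications that lead to efficiency. Section 3 identifies the divergence condition with a spectral one and proves necessity. It also gives a finite-sample bound for arbitrary sites and spectral densities. Section 4 contains examples, two of which contradict the theorem of Putter & Young as stated. Section 5 deals with the plug-in variance.

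A few remarks on scope are in order. We treat ordinary kriging from exact observations, and the limits in Theorem 2.1 are in probability. The comparability assumption fixes the decay exponent of the fitted spectral density, although Remark 4.1 accommodates an error of order $1/\log n$ in it. Examples 4.2–4.4 show that the assumptions on the sites, on the entropy and on comparability cannot simply be omitted.

## 2. Asymptotic efficiency of the plug-in predictor

Let $Z$ be a stationary Gaussian field on $\mathbb R^d$ with mean zero, covariance function $C$ and spectral density $f$. We write $u(x)=\int e^{i\omega\cdot x}\tilde u(\omega)\,d\omega$ and call $\tilde u$ the spectrum of $u$, so that $\tilde C=f$. Put $h=n^{-1/d}$ and $\langle\omega\rangle=1+|\omega|$. The letter $K$ denotes positive constants that do not depend on $n$, the sites or the observations. We use four conditions.

**A1.** The density $f$ is continuously differentiable and, for some $s>d/2$,
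$$K^{-1}\le\langle\omega\rangle^{2s}f(\omega)\le K,\qquad |\nabla\log f(\omega)|\le K/\langle\omega\rangle .$$

**A2.** The sites $x_1,x_2,\dots$ are independent of $Z$ and i.i.d. on a bounded open set $D$, with a density bounded away from zero and infinity.

**A3.** The estimate $\hat C_n$ has spectral density $g_nf$. Here $g_n$ is even in $\omega$, jointly measurable in $\omega$, the sites and the observations, and $\kappa^{-1}\le g_n\le\kappa$ for a constant $\kappa$.

**A4.** The function $g_n$ lies in a nonrandom class $\mathcal G_n$ of functions as in A3. Each $\mathcal G_n$ is covered by $N(\varepsilon)$ balls of radius $\varepsilon$ in the supremum norm, where $N$ does not depend on $n$ and $\int_0^1\sqrt{\log N(\varepsilon)}\,d\varepsilon<\infty$.

Condition A1 holds for Matérn densities, with or without geometric anisotropy. Condition A4 holds when $\mathcal G_n$ is uniformly Lipschitz in a bounded finite-dimensional parameter.

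Let $m(x)$ and $\hat m(x)$ be the ordinary kriging predictors of $Z(x)$ computed from $C$ and $\hat C_n$. Write $E_X$ for expectation given the sites, and put
$$\sigma^2(x)=E_X(m(x)-Z(x))^2,\qquad R_n(x)=\frac{E_X(\hat m(x)-Z(x))^2}{\sigma^2(x)} .$$
Define $F_n(x)$ like $R_n(x)$, but with the fitted weights held fixed in the expectation. Convergence *in measure* refers to the product of the probability and Lebesgue measure on $D$.

Let $\Sigma_n$ and $\hat\Sigma_n$ be the true and fitted covariance matrices of the $n$ observations, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma_n^{-1}\hat\Sigma_n$. The divergence of $N(0,c\Sigma_n)$ with respect to $N(0,\hat\Sigma_n)$ is
$$\mathrm{KL}_n(c)=\frac12\sum_{i=1}^n\Big(\frac c{\lambda_i}-1-\log\frac c{\lambda_i}\Big).$$
The factor $c$ is needed because rescaling a covariance function does not change the weights.

**Definition 2.1.** A *lag window* is a real, even function $\eta\in C_c^\infty(D-D)$. Given random $c_n\in[\kappa^{-1},\kappa]$, we call $g_n$ *flat at level $c_n$* if, for every lag window,
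$$\int\big|\{\tilde\eta*(g_n-c_n)\}(\omega/h)\big|^2\langle\omega\rangle^{-2s}\,d\omega\to0\quad\text{in probability}.\tag{2.1}$$

The convolution in (2.1) is bounded, so convergence in mean is equivalent. A sufficient condition is that $g_n(\omega/h)-c_n\to0$ in probability for almost every $\omega$.

**Theorem 2.1.** *Under A1–A3 the following are equivalent.*

(a) $\min_{c>0}\mathrm{KL}_n(c)=o_P(n)$.

(b) *The sequence $g_n$ is flat at some level $c_n$.*

(c) *$F_n(x_0)\to1$ in probability for every $x_0\in D$.*

(d) *$F_n\to1$ in measure.*

*They imply*

(e) *$R_n\to1$ in measure.*

*If A4 also holds, then (a)–(e) are equivalent to each other and to*

(f) *$R_n(x_0)\to1$ in probability for every $x_0\in D$.*

*Proof.* The implications (c)⇒(d) and (f)⇒(e) follow by dominated convergence. Section 3 proves (a)⇔(b) and (d)⇒(b). After some preparation, we prove here (b)⇒(c) and (b)⇒(e), and under A4 also (c)⇒(f) and (e)⇒(d).

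*Hilbert space identities.* Let $H$ be the real Hilbert space of functions $U\in L^2(f)$ with $U(-\omega)=\overline{U(\omega)}$, with inner product $(U,U')=\int U\overline{U'}f$. Put $z_x(\omega)=e^{i\omega\cdot x}$. We say that $U$ *represents* the function $u(x)=(z_x,U)$, and set
$$\|u\|_*^2=\|U\|^2=\int|\tilde u|^2/f .$$
By A1, $\|\cdot\|_*$ is equivalent to the norm of the Sobolev space $H^s$. For a finite combination $v=\sum a_jz_{y_j}$ write $v[u]=\sum a_ju(y_j)$. Then $v[u]=(v,U)$.

Let $V$ be the span of the $z_{x_i}-z_{x_1}$ and $\Pi$ the orthogonal projection onto $V$. Define $\xi\in V$ by $(\xi,v)=v[Z]$ for $v\in V$. Given the sites, $\xi$ is standard Gaussian in $V$.

For $g$ as in A3, let $T_g$ be the restriction of $\Pi g$ to $V$. Its eigenvalues lie in $[\kappa^{-1},\kappa]$. The operator $\Pi_g^\perp=I-T_g^{-1}\Pi g$ is an orthogonal projection for the inner product $(gU,U')$, and its kernel is $V$. Hence $\|\Pi_g^\perp\|\le\kappa$. Kriging with the density $gf$ has error $e_x^g[Z]$, where $e_x^g=\Pi_g^\perp(z_x-z_{x_1})$.

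Write $e_x=e_x^1$ and $b_x^g=e_x-e_x^g\in V$. Then $\sigma(x)=\|e_x\|$, $\|e_x^g\|\le\kappa\sigma(x)$, and
$$\hat m(x)-m(x)=(\xi,b_x^{g_n}),\qquad F_n(x)=1+\|b_x^{g_n}\|^2/\sigma^2(x)\le\kappa^2 .\tag{2.2}$$
Since $\Pi ge_x^g=0$, we have for every constant $c$
$$b_x^g=T_g^{-1}\Pi(g-c)e_x,\qquad b_x^g-b_x^{g'}=T_g^{-1}\Pi(g-g')e_x^{g'},\qquad c\,(\xi,b_x^g)=((g-c)\xi,e_x^g).\tag{2.3}$$

*Analytic estimates.* Condition A1 gives
$$|f(\omega')/f(\omega)-1|\le K\langle\omega-\omega'\rangle^{2s+1}/\langle\omega\rangle .\tag{2.4}$$
To see this, use the gradient bound if $|\omega-\omega'|\le\langle\omega\rangle/2$, and $\langle\omega\rangle\le\langle\omega'\rangle\langle\omega-\omega'\rangle$ otherwise. It follows that, for real $\chi\in C_c^\infty$ and $u,w\in H^s$,
$$\big|(\chi\,(u-u(x_1)),w)_*-(u,\chi w)_*\big|\le K_\chi\|u\|_*\|w\|_{H^{s-1}} .\tag{2.5}$$
Indeed,
$$(\chi u,w)_*-(u,\chi w)_*=\iint\tilde\chi(\omega-\omega')\tilde u(\omega')\overline{\tilde w(\omega)}\Big(\frac1{f(\omega)}-\frac1{f(\omega')}\Big)d\omega\,d\omega' .$$
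The last factor has modulus at most $K\langle\omega-\omega'\rangle^{3s+1}\langle\omega'\rangle^s\langle\omega\rangle^{s-1}$, so Young's inequality applies. The remaining term $|u(x_1)(\chi,w)_*|$ is at most $K\|u\|_*\|\chi\|_{H^{s+1}}\|w\|_{H^{s-1}}$.

Fix an integer $k>s$ and $0<\alpha<\min(1,s-d/2)$. For $l\in\{k,2k\}$, let $\Theta_u^l(y)$ be the distance from $u$ to the polynomials of degree less than $l$, in the Hölder norm of $C^\alpha(B(y,3kd))$. Call a cube of side $\ell$ *filled* if each of its points is within $\varepsilon_0\ell$ of a site in the cube. Here $\varepsilon_0$ is a small constant depending on $k$ and $d$. The next lemma collects estimates of a standard kind. For (ii), compare Narcowich, Ward & Wendland (2005).

**Lemma 2.2.** (i) *If $u\in H^s$ and $y$ runs through a translate of $\mathbb Z^d$, then*
$$\sum_y\Theta_u^l(y)^2\le K\int\min(|\omega|^{2l},|\omega|^{2s})|\tilde u|^2 .$$

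(ii) *If $u\in H^s$ equals $\beta$ at all sites and $Q$ runs through the filled cubes of a grid of side $\ell$, then $\sum_Q\sup_Q|u-\beta|^2\le K\ell^{2s-d}\|u\|_*^2$.*

(iii) *Fix $\varphi\in C_c^\infty(B(0,1/2))$ with $\varphi(0)=1$. If the points $y_j$ are $r$-separated and $r\le1$, then $\|\sum a_j\varphi((\cdot-y_j)/r)\|_*^2\le Kr^{d-2s}\sum a_j^2$.*

*Proof.* For $\chi\in C_c^\infty$, the inequality $\sum_y\|\chi(\cdot-y)w\|_{H^s}^2\le K\|w\|_{H^s}^2$ is clear for integer orders and follows in general by interpolation. Sobolev embedding then gives $\sum_y\|w\|^2_{C^\alpha(B(y,3kd))}\le K\|w\|^2_{H^s}$. Split $u$ at frequency $|\omega|=1$. Apply the last bound to the high-frequency part and to the derivatives of order $l$ of the low-frequency part. Taylor's formula gives (i).

For (ii), rescale to $\ell=1$. Let $y$ be a vertex of $Q$, and let $p$ be a polynomial of degree less than $k$ within $\Theta_u^k(y)$ of $u-\beta$. At the sites in $Q$ we have $|p|\le\Theta_u^k(y)$. By equivalence of norms on polynomials,
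$$\sup_Q|p|\le\Theta_u^k(y)+K\varepsilon_0\sup_Q|p| .$$
Choose $K\varepsilon_0\le1/2$ and use (i). Part (iii) follows by interpolating between $L^2$ and $H^k$, since the supports are disjoint. □

Subdividing a cube of side $\ell$ contained in $D$ shows that
$$P(\text{the cube is not filled})\le K\exp(-n\ell^d/K).\tag{2.6}$$
By (ii), applied to the function represented by $e_x$, we have $\sigma^2(x)\le K\ell^{2s-d}$ on a filled cube. By (iii), we have $\sigma^2(x)\ge r^{2s-d}/K$ if no site is within $r\le1$ of $x$.

Let $A_L$ consist of the points of $D$ that lie in a filled cube of the grid of side $Lh$ and have no site within $h/L$. By (2.6) and A2,
$$\lim_{L\to\infty}\limsup_{n\to\infty} E|D\setminus A_L|=0 .\tag{2.7}$$
For $U\in H$, the element $(\Pi_g^\perp)^*U$ represents a function $u$ that is constant on the sites, and $(U,e_x^g)=u(x)-u(x_1)$. So (ii) gives, simultaneously for all $U$ and $g$,
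$$\int_{A_L}\frac{(U,e_x^g)^2}{\sigma^2(x)}\,dx\le\frac{K_L}{n}\|U\|^2 .\tag{2.8}$$

The next lemma localises the kriging error in both space and frequency. It is related to the spectral bounds of Stein (1999) and to the screening effect (Stein 2011). The use of cut-offs and commutators is borrowed from the localisation of Schrödinger operators (Cycon, Froese, Kirsch & Simon 1987).

**Lemma 2.3.** *Let $x_0\in D$ and $0<\varepsilon<1$. There is $L<\infty$ such that, for large $n$, the sites have the following property with probability at least $1-\varepsilon$. Some $\Psi\in H$ satisfies*
$$\|\Psi-e_{x_0}/\sigma(x_0)\|\le\varepsilon,\qquad |\Psi(\omega)|^2f(\omega)\le Lh^d\langle h\omega\rangle^{-2s},$$
*and represents a function $\psi$ that vanishes at the sites and outside $B(x_0,Lh)$, with $\psi(x_0)=\sigma(x_0)$.*

*Proof.* Write $\sigma=\sigma(x_0)$, and let $u$ be the function represented by $e_{x_0}/\sigma^2$. It is constant on the sites, $u(x_0)-u(x_1)=1$, and $\|u\|_*=1/\sigma$. Call $w\in H^s$ *admissible* if it vanishes at the sites and $w(x_0)=1$. For such $w$,
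$$(u,w)_*=\|u\|_*^2,\qquad\text{so that}\qquad\|w-u\|_*^2=\|w\|_*^2-\|u\|_*^2 .\tag{2.9}$$
We construct a smooth, localised, admissible function whose norm is close to $\|u\|_*$.

Fix $r_0$ with $B(x_0,(2+\sqrt d)r_0)\subset D$, and a large number $M$. Put $r_j=2^{-j}r_0$ and $\ell_j=(hr_j)^{1/2}$, and let $j^*$ be the last index with $r_j\ge Mh$. Consider the event that, for every $j\le j^*$, all cubes of the grid of side $\ell_j$ that meet $B(x_0,r_j)$ are filled. By (2.6), it fails with probability at most
$$K\sum_{j\le j^*}(r_j/h)^{d/2}\exp\{-(r_j/h)^{d/2}/K\}.$$
This is less than $\varepsilon/2$ for large $M$. We work on this event.

Take $\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1/2)$. Put $\chi_j=\chi((\cdot-x_0)/r_j)$ and $w_j=\chi_j\,(u-u(x_1))$. Each $w_j$ is admissible, and $w_{j+1}=\chi_{j+1}w_j$. Lemma 2.2(ii) and interpolation give
$$\|w_j\|_{L^2}\le K\ell_j^s\|w_j\|_*,\qquad\|w_j\|_{H^{s-1/2}}\le K\ell_j^{1/2}\|w_j\|_* .\tag{2.10}$$
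As $\chi_0w_0$ is admissible, (2.5), (2.9) and (2.10) yield $\|w_0\|_*\le(1+K\ell_0^{1/2})\|u\|_*$.

Let $\Lambda=f^{-1/2}$. Separating the same two cases as for (2.4), we get
$$|\Lambda(\omega+\nu)-\Lambda(\omega)|\le K\big(|\nu|^{1/2}\langle\omega\rangle^{s-1/2}+|\nu|^s\big).$$
Therefore $\Lambda\tilde w_{j+1}$ differs in $L^2$ from $\tilde\chi_{j+1}*(\Lambda\tilde w_j)$ by at most
$$K\big(r_j^{-1/2}\|w_j\|_{H^{s-1/2}}+r_j^{-s}\|w_j\|_{L^2}\big)\le K(h/r_j)^{1/4}\|w_j\|_* .$$
Convolution with $\tilde\chi_{j+1}$ is a contraction of $L^2$, because $0\le\chi\le1$. Hence $\|w_{j+1}\|_*\le\{1+K(h/r_j)^{1/4}\}\|w_j\|_*$. Multiplying these bounds, we find that $w=w_{j^*}$ satisfies
$$\|w\|_*\le(1+o(1))\exp(KM^{-1/4})\|u\|_* .$$

Let $w'$ be the convolution of $w$ with a fixed smooth probability density rescaled to have support in $B(0,\theta h)$, where $\theta\le1$. Then $\|w'\|_*\le\|w\|_*$, and $w'$ is supported in $B(x_0,3Mh)$. By (2.10), $\int\langle h\omega\rangle^{2s}|\tilde w|^2\le K_Mh^{2s}\|u\|_*^2$. The Cauchy–Schwarz inequality gives
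$$\sup|w'-w|\le K_Mh^{s-d/2}\|u\|_*\Big(\int\min(1,\theta|\omega|)^2\langle\omega\rangle^{-2s}d\omega\Big)^{1/2},$$
and the integral tends to zero with $\theta$.

For small $q=q(M)$, the points among $x_0,\dots,x_n$ in $B(x_0,4Mh)$ are $qh$-separated with probability at least $1-\varepsilon/2$. There are then at most $K(M/q)^d$ of them. Add to $w'$ the bumps of Lemma 2.2(iii), with $r=qh$ and heights $(w-w')(x_i)$. The result $w''$ is admissible and supported in $B(x_0,4Mh)$. Moreover, $\|w''-w'\|_*/\|u\|_*\to0$ as $\theta\to0$, uniformly in $n$.

Choose $M$, then $q$, then $\theta$. By (2.9) we obtain $\|w''-u\|_*\le\varepsilon\|u\|_*$ for large $n$. Finally, $\|w\|_{L^1}\le K_Mh^{s+d/2}\|u\|_*$, and the mollifier and the bumps are smooth. Thus
$$|\tilde w''(\omega)|\le K_{M,q,\theta}\,h^{s+d/2}\|u\|_*\langle h\omega\rangle^{-2s}.$$
Take $\psi=\sigma w''$ and note that $|\Psi|^2f=|\tilde\psi|^2/f$. □

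We resume the proof of the theorem. Put $\mathcal E_n(x)=E_X(\hat m(x)-m(x))^2/\sigma^2(x)$. Let $m_0$ and $\sigma_0^2$ be the conditional mean and variance of $Z(x_0)$ given the data. Pairing any $z_{x_0}-\sum a_iz_{x_i}$ with $\Psi$ shows that $\sigma_0\ge\sigma/(1+\varepsilon)$. So $\sigma_0/\sigma\to1$ in probability. Also
$$E_X(m-m_0)^2=\sigma^2-\sigma_0^2,\qquad \sigma^2R_n=\sigma_0^2+E_X(\hat m-m_0)^2 .$$
Consequently, both at a fixed point and in measure,
$$R_n\to1\quad\text{if and only if}\quad\mathcal E_n\to0.\tag{2.11}$$

From now on write $\gamma=g_n-c_n$. Let $H_D$ be the space of finite combinations of the $z_y$ with $y\in D$, and put $D_\delta=\{x:\operatorname{dist}(x,D^c)\ge\delta\}$. The set $D_\delta-\bar D$ is a compact subset of $D-D$, so some lag window equals one on it. We call such a window *adapted to $\delta$*.

*(b) implies (c).* Take $\delta$ with $x_0\in D_{2\delta}$, an adapted window $\eta$, and $\Psi$ from Lemma 2.3. For $y\in D$ we have $(\gamma\Psi,z_y)=\int\gamma z_y\tilde\psi$. Here $z_y\tilde\psi$ is the spectrum of $\psi(y+\cdot)$, which for large $n$ is unchanged by multiplication by $\eta$. We may therefore replace $\gamma$ by $\tilde\eta*\gamma$ in the integral. Thus, for $v\in H_D$,
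$$|(\gamma e_{x_0},v)|\le\sigma(x_0)\,\big(\kappa\varepsilon+\|(\tilde\eta*\gamma)\Psi\|\big)\,\|v\| .$$
The middle norm tends to zero by (2.1) and the bound on $|\Psi|^2f$. As $\varepsilon$ is arbitrary,
$$\sup_{v\in H_D,\ \|v\|=1}|(\gamma e_{x_0},v)|/\sigma(x_0)\to0\quad\text{in probability}.\tag{2.12}$$
Now (c) follows from (2.2) and (2.3).

*(b) implies (e).* Retain the sites in $D_\delta$ that have no other site within $\delta h$. Let $V'\subset V$ be spanned by the differences of the corresponding $z_{x_i}$. Its codimension $n_\delta$ in $V$ is at most the number of discarded sites, so
$$\lim_{\delta\to0}\limsup_{n\to\infty}En_\delta/n=0 .\tag{2.13}$$
Let $\xi'$ be the projection of $\xi$ onto $V'$. Put $\tau'=\sum|v_j|^2$, where $(v_j)$ is an orthonormal basis of $V'$.

If $u(x)=e^{i\omega\cdot x}$ at the retained sites, then $v_j(\omega)=v_j[u]$. Bessel's inequality, applied to real and imaginary parts, gives $\tau'(\omega)\le\|u\|_*^2$. Taking for $u$ the exponential times a fixed cut-off gives the bound $K\langle\omega\rangle^{2s}$. Lemma 2.2(iii) gives the bound $K_\delta h^{-2s}$. Hence
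$$\tau'(\omega)f(\omega)\le K_\delta\langle h\omega\rangle^{-2s}.$$

Let $\eta$ be adapted to $\delta$, and put $\gamma'=f^{-1}\,\tilde\eta*(f\gamma)$. Then $\gamma'f$ is the spectrum of $\eta\,(\hat C_n-c_nC)$, so
$$(\gamma v',v)=(\gamma'v',v)\qquad(v'\in V',\ v\in H_D).\tag{2.14}$$
By (2.4), $|\gamma'-\tilde\eta*\gamma|\le K_\eta/\langle\omega\rangle$. Thus $\gamma'$ is bounded and may replace the convolution in (2.1). Since $E_X|\xi'(\omega)|^4\le3\tau'(\omega)^2$, we obtain
$$E\int\gamma'^2\,(\tau'+|\xi'|^2)f\le K_\delta\int(E\gamma'^4)^{1/2}\langle h\omega\rangle^{-2s}d\omega=o(n).\tag{2.15}$$
This step requires no independence between $\gamma'$ and $\xi'$.

By (2.3) and (2.14), for all $x\in D$,
$$c_n(\hat m(x)-m(x))=(U,e_x^{g_n}),\qquad U=\gamma'\xi'+\gamma(\xi-\xi').$$
Moreover $E\|U\|^2\le o(n)+2\kappa^2En_\delta$. So (2.8) and (2.13) give $E\int_{A_L}\mathcal E_n\to0$ for every $L$. Together with (2.7) and (2.11), this proves (e).

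*(c) implies (f) under A4.* Given the sites, $Y_g=(\xi,b_{x_0}^g)/\sigma(x_0)$ is a centred Gaussian process on $\mathcal G_n$. Its standard deviations are at most $\kappa$. By (2.3), the standard deviation of $Y_g-Y_{g'}$ is at most $\kappa^2\|g-g'\|_\infty$.

By Dudley's entropy inequality (van der Vaart & Wellner 1996, Section 2.2), the supremum of $|Y_g|$ over those $g$ with standard deviation at most $\delta$ has $L^4$ norm at most
$$\varrho(\delta)=K\int_0^\delta\sqrt{1+\log N(t/K)}\,dt .$$
Therefore
$$E\,\mathcal E_n(x_0)\le\varrho(\delta)^2+\varrho(\kappa)^2P\{F_n(x_0)>1+\delta^2\}^{1/2}.$$
Let $n\to\infty$, then $\delta\to0$, and use (2.11).

*(e) implies (d) under A4.* The set $A=\{x\in A_L:\mathcal E_n(x)\le1\}$ depends only on the sites. Put
$$Q_g=\int_A\frac{(\xi,b_x^g)^2}{\sigma^2(x)}\,dx,\qquad q_g=\int_A\frac{\|b_x^g\|^2}{\sigma^2(x)}\,dx .$$
By (2.3) and (2.8),
$$|Q_g^{1/2}-Q_{g'}^{1/2}|\le K_Ln^{-1/2}\|\xi\|\,\|g-g'\|_\infty,\qquad|q_g^{1/2}-q_{g'}^{1/2}|\le K\|g-g'\|_\infty .$$
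The choice $g'=1$ shows that $Q_g$ is a quadratic form in $\xi$ of norm at most $K_L/n$. For fixed $g$ it therefore has conditional mean $q_g$ and conditional variance at most $K_L/n$. Chebyshev's inequality on a finite net gives $\sup_{\mathcal G_n}|Q_g-q_g|\to0$ in probability.

By (e) and (2.11), $EQ_{g_n}=E\int_A\mathcal E_n\to0$. Hence $q_{g_n}=\int_A(F_n-1)\to0$ in probability. Since $E|A_L\setminus A|\to0$, (2.7) gives (d). □

## 3. Conditions for sublinear divergence

Under A3 the $\lambda_i$ lie in $[\kappa^{-1},\kappa]$. So does their harmonic mean, which minimises $\mathrm{KL}_n$. For $c$ in this interval, $\mathrm{KL}_n(c)$ is within constant factors of $\sum(\lambda_i-c)^2$. Since $V$ has codimension one in the span of the $z_{x_i}$, this sum differs by $O(1)$ from the squared Hilbert–Schmidt norm
$$J_n(c)=\|T_{g_n}-c\|_{\mathrm{HS}}^2 .$$
The next two lemmas complete the proof of Theorem 2.1.

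**Lemma 3.1.** *Assume A1–A3, and let $c_n\in[\kappa^{-1},\kappa]$ be random. Then $\mathrm{KL}_n(c_n)=o_P(n)$ if and only if $g_n$ is flat at level $c_n$.*

**Lemma 3.2.** *Assume A1–A3. If $F_n\to1$ in measure, then $g_n$ is flat at level $c_n$, where $c_n$ is the average of $g_n$ over $B(0,1/h)$.*

Both proofs use the fact that random sites contain many approximate copies of any local pattern, at every relative position. This is a property of the sites alone, so it covers all estimators at once. High-order differences at random sites were used for parameter estimation by Loh, Sun & Wen (2021).

*Rescaling.* Until both lemmas are proved, we measure distance in units of $h$ and rescale the field. The sites then lie in $D/h$, the spectral density is $f_h(\omega)=h^{-2s}f(\omega/h)$, and $\gamma(\omega)=g_n(\omega/h)-c_n$. The density $f_h$ is within constant factors of $(h+|\omega|)^{-2s}$. The quantities $J_n$ and $F_n$ are unchanged, and Lemma 2.2(i) and (ii) remain valid. The convolution in (2.1) becomes $W_h*\gamma$, where $W_h=h^{-d}\tilde\eta(\cdot/h)$ is the spectrum of $\eta(h\,\cdot)$.

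*Patterns.* Let $G=\{0,\dots,k\}^d$ and
$$\phi(\omega)=\prod_{l=1}^d(1-e^{i\omega_l})^k=\sum_{j\in G}a_jz_j(\omega),\qquad\phi_y=z_y\phi .$$
The functional $\phi_y[\cdot]$ annihilates polynomials of degree less than $k$. For small $\varepsilon$, call $y$ *good* if each ball $B(y+j,\varepsilon)$, $j\in G$, contains a site.

Evaluation on $G$ is injective on these polynomials. So, for good $y$, we can move each point $y+j$ to such a site and change the $a_j$ by $O(\varepsilon)$ while still annihilating them. This gives $v_y\in V$ with
$$|v_y[u]|\le K\Theta_u^k(y),\qquad|v_y[u]-\phi_y[u]|\le K\varepsilon^\alpha\Theta_u^k(y).\tag{3.1}$$
By Lemma 2.2(i), summing over the good points of any translate of $\mathbb Z^d$,
$$\sum_y(v_y,U)^2\le K\|U\|^2\qquad(U\in H).\tag{3.2}$$

**Lemma 3.3.** *For each compact $S\subset D-D$ there is a compact $D'\subset D$ with the following property. Fix $t_0\in\mathbb R^d$ and $0<\varepsilon<\rho\le1$, and put $S_n=(t_0+\mathbb Z^d)\cap(S/h)$. There is $p>0$ such that, with probability tending to one, for all $t\in S_n$:*

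(i) *at least $pn$ points $y\in\mathbb Z^d\cap(D'/h)$ have both $y$ and $y+t$ good;*

(ii) *if $\operatorname{dist}(t,-G)>2\rho$, at least $pn$ points $y\in\mathbb Z^d\cap(D'/h)$ have $y+t$ good and no site in $B(y,\rho)$.*

*Proof.* By compactness there is $\delta>0$ such that each $t'\in S$ is a difference of two points of $D_{3\delta}$. Take $D'=D_{2\delta}$. For each $t$ there are then at least $n/K$ candidates $y$ for which all the balls involved lie in $D/h$.

Each ball of radius $\varepsilon$ has probability at least $\varepsilon^d/(Kn)$. Divide the sample into $2|G|$ nearly equal groups, one for each ball. The probability that every group hits its ball is bounded away from zero. In (ii), the ball $B(y,\rho)$ is disjoint from the other balls and is empty with probability at least $(1-K/n)^n$. Given that it is empty, the sites are still i.i.d. and the other balls have larger probability.

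Each count therefore has mean at least $2pn$ for some $p>0$. Moving one site changes it by at most $K$. By the bounded differences inequality (McDiarmid 1989), it falls below $pn$ with probability at most $\exp(-2p^2n/K^2)$. There are only $O(n)$ values of $t$. □

**Lemma 3.4.** *Let $\Phi$ be $f_h|\phi|^2$, or $\phi\tilde\psi$ for a fixed nonzero $\psi\in C_c^\infty$. Let $\Gamma$ have spectrum $\gamma\Phi$. If $E\int_{S/h}|\Gamma|^2\to0$ for every compact $S\subset D-D$, then $g_n$ is flat at level $c_n$.*

*Proof.* Plancherel's theorem, applied to $\eta(h\,\cdot)\Gamma$, gives $E\|W_h*(\gamma\Phi)\|_{L^2}^2\to0$. Let $\Omega$ be a compact set avoiding the zeros of $\phi$ and, in the second case, those of $\tilde\psi$. Uniformly in $n$, the function $\Phi$ is bounded, is Lipschitz near $\Omega$, and is bounded away from zero on $\Omega$. On $\Omega$ we therefore have
$$|W_h*(\gamma\Phi)-\Phi\,(W_h*\gamma)|\le K_\Omega h .$$
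It follows that $E\int_\Omega|W_h*\gamma|^2\to0$. The excluded zeros form a null set and $W_h*\gamma$ is bounded, so (2.1) holds. □

*Proof of Lemma 3.1.* Suppose that $g_n$ is flat. In the original units, (2.14) gives
$$J_n(c_n)\le\int\gamma'^2\tau'f+\kappa^2n_\delta .$$
By (2.15) and (2.13), $J_n(c_n)=o_P(n)$.

Conversely, suppose that $J_n(c_n)=o_P(n)$. Let $\Delta$ and $\Gamma$ have spectra $\gamma f_h$ and $\gamma f_h|\phi|^2$. Then
$$\Gamma(t)=\sum_{j,j'\in G}a_ja_{j'}\Delta(t+j-j').$$
If $y$ and $y+t$ are good, $(\gamma v_{y+t},v_y)$ is the same double sum with its points and coefficients perturbed by $O(\varepsilon)$. Both sums annihilate polynomials of degree less than $2k$. Hence
$$|\Gamma(t)|\le K\Theta_\Delta^{2k}(t),\qquad|\Gamma(t)-(\gamma v_{y+t},v_y)|\le K\varepsilon^\alpha\Theta_\Delta^{2k}(t).$$
By Lemma 2.2(i),
$$\sum_{t\in t_0+\mathbb Z^d}\Theta_\Delta^{2k}(t)^2\le K\int\min(|\omega|^{4k},|\omega|^{2s})\,|\omega|^{-4s}d\omega\le K .$$
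Two applications of (3.2) give $\sum_{y,t}(\gamma v_{y+t},v_y)^2\le KJ_n(c_n)$. For each $t$, average over the points $y$ of Lemma 3.3(i). With probability tending to one,
$$\sum_{t\in S_n}\Gamma(t)^2\le\frac{KJ_n(c_n)}{pn}+K\varepsilon^{2\alpha}.\tag{3.3}$$
The left side is bounded and does not involve $\varepsilon$, so it tends to zero in mean. Integration over $t_0\in[0,1)^d$ gives $E\int_{S/h}\Gamma^2\to0$. Lemma 3.4 completes the proof. □

*Proof of Lemma 3.2.* Fix $S$, take $D'$ from Lemma 3.3, and let $\chi\in C_c^\infty(D)$ be real and equal to one near $D'$.

Suppose that $hx\in\operatorname{supp}\chi$. For $\ell\le1/(Kh)$, the cube of side $\ell$ centred at $x$ lies in $D/h$. So $\sigma^2(x)\le K\ell^{2s-d}$ except with probability $Ke^{-\ell^d/K}$. Also, $\sigma^2(x)\le4\int f_h\le Kh^{d-2s}$ always. Hence $E\sigma^4(x)\le K$.

By (2.2) and (2.3), $\|\Pi\gamma e_x\|^2\le\kappa^2(F_n-1)\sigma^2(x)$. The hypothesis and the Cauchy–Schwarz inequality now give
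$$E\int\chi(hx)^2\|\Pi\gamma e_x\|^2dx=o(n).\tag{3.4}$$

Let $\psi$ be a smooth, even probability density supported in $B(0,\rho)$. The function $\psi(\cdot-y)$ is represented by $\Psi_y=z_y\tilde\psi/f_h$. Define $w\in L^2$ by $\tilde w=(2\pi)^{-d}\tilde\psi/f_h$, so that
$$(u,\psi(\cdot-y))_*=\int u(x)w(x-y)\,dx\qquad(u\in H^s).$$
For $y\in D'/h$ and large $n$, the function $\chi(h\,\cdot)$ equals one on the support of $\psi(\cdot-y)$. The rescaled form of (2.5) therefore gives
$$\Big\|\Psi_y-\int\chi(hx)w(x-y)(z_x-z_{x_1})\,dx\Big\|^2\le K\int\frac{h^2}{(h+|\omega|)^2}\,\frac{|\tilde\psi|^2}{f_h}\,d\omega\to0 .$$

Call $y\in\mathbb Z^d\cap(D'/h)$ *empty* if $B(y,\rho)$ contains no site. Then $\Psi_y\perp V$. Applying $I-\Pi$ shows that $\Psi_y$ is within $o(1)$ of $\int\chi(hx)w(x-y)e_x\,dx$, uniformly over empty $y$.

Since $\tilde w$ decays faster than any power, uniformly in $n$, the periodisation of $|\tilde w|^2$ is bounded. Thus
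$$\sum_{y\in\mathbb Z^d}\Big(\int w(x-y)a(x)\,dx\Big)^2\le K\int a^2\qquad(a\in L^2).$$
Apply this to each coordinate of $\chi(hx)\Pi\gamma e_x$. With (3.2) and (3.4), we obtain
$$\sum_{y\text{ empty}}\ \sum_{t\in S_n:\ y+t\text{ good}}(\gamma\Psi_y,v_{y+t})^2\le K\sum_{y\text{ empty}}\|\Pi\gamma\Psi_y\|^2=o_P(n).$$

Let $u$ and $\Gamma$ have spectra $\gamma\tilde\psi$ and $\gamma\phi\tilde\psi$. Then $(\gamma\Psi_y,v_{y+t})=v_{y+t}[u(\cdot-y)]$ and $\Gamma(t)=\phi_t[u]$. By (3.1), these differ by at most $K\varepsilon^\alpha\Theta_u^k(t)$, and $\sum_t\Theta_u^k(t)^2\le K$. Averaging as in (3.3), now by Lemma 3.3(ii), and integrating over $t_0$, we find
$$E\int_{\{t\in S/h:\ \operatorname{dist}(t,-G)>2\rho\}}\Gamma(t)^2\,dt\to0.\tag{3.5}$$

It remains to treat the bounded set of excluded lags. Take for $S$ a closed ball about the origin. Every subsequence has a further subsequence along which the integrals in (3.5) tend to zero almost surely, for all $\rho=1,\frac12,\frac13,\dots$. Fix such an outcome, and let $\gamma_\infty$ be a weak-* limit point of $\gamma$ in $L^\infty$ along this subsequence.

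By Fatou's lemma, the function with spectrum $\gamma_\infty\phi\tilde\psi$ vanishes at distance more than $2\rho$ from $-G$. Letting $\rho\to0$, we see that the distribution with spectrum $\gamma_\infty\phi$ is supported on $-G$. It is thus a finite sum of point masses and their derivatives. Its spectrum is bounded, so no derivatives occur.

Consequently $\gamma_\infty\phi$ is a polynomial of degree at most $k$ in each variable $e^{i\omega_l}$. Its modulus is at most $\kappa\prod_l|1-e^{i\omega_l}|^k$, so it vanishes to order $k$ at $e^{i\omega_l}=1$ for each $l$. It must be a constant multiple of $\phi$. Hence $\gamma_\infty$ is constant, and the choice of $c_n$ makes the constant zero.

It follows that $\gamma\to0$ weak-*, almost surely along the subsequence. So $\Gamma(t)\to0$ boundedly for every $t$, and the excluded lags contribute $o(1)$ in mean. As the subsequence was arbitrary, this holds along the whole sequence. Together with (3.5), it verifies the hypothesis of Lemma 3.4. □

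We return to the original units. The last identity in (2.3) also gives a bound that requires neither A1 nor A2. Let $f$ be any spectral density, let $x_1,\dots,x_n$ be fixed and distinct with $n\ge2$, and let $\mu$ be a finite measure on $\mathbb R^d$. Let $\Lambda_n$ be the largest eigenvalue of the kernel $(e_x,e_y)$ on $L^2(\mu)$.

For an orthonormal basis $(v_j)$ of $V$, put $\tau=\sum|v_j|^2$. Then $\pi_n=\tau f/(n-1)$ is a probability density. It is a version of the leverage function of Avron et al. (2017).

**Proposition 3.5.** *Assume only A3, and put $\delta_n=E\int(g_n+g_n^{-1}-2)\,\pi_n$. Then*
$$\int E(\hat m-m)^2\,d\mu\le4\kappa\,n\Lambda_n\,\delta_n\log(2\kappa/\delta_n),$$
*where the right side is read as zero if $\delta_n=0$.*

*Proof.* Put $q=(g_n-1)^2/g_n\le\kappa$. For a unit vector $a\in L^2(\mu)$, let $e=\int a\,e_x\,d\mu$ and $\hat e=\Pi_{g_n}^\perp e$. Then $(g_n\hat e,\hat e)\le(g_ne,e)\le\kappa\Lambda_n$. By (2.3), $\int a\,(\hat m-m)\,d\mu=((g_n-1)\xi,\hat e)$. The Cauchy–Schwarz inequality therefore gives, for every outcome,
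$$\int(\hat m-m)^2d\mu\le\kappa\Lambda_n\int q|\xi|^2f .$$
For fixed $\omega$, the variable $Y=|\xi(\omega)|^2/\tau(\omega)$ is a convex combination of two $\chi_1^2$ variables, so $Ee^{Y/4}\le\sqrt2$. If $\delta_n>0$, apply Jensen's inequality under the probability with density $q/\delta_n$ relative to $P\otimes\pi_n$. This gives $E\int qY\pi_n\le4\delta_n\log(\sqrt2\kappa/\delta_n)$, and the bound follows. If $\delta_n=0$, then $\int q|\xi|^2f=0$ almost surely. □

For instance, let $\mu$ be Lebesgue measure on the unit cube, and let $f$ be within constant factors of $\langle\omega\rangle^{-2s}$. Suppose that every point of the cube is within $Kh$ of a site. Lemma 2.2 gives $\Lambda_n\le Kh^{2s}$ and $\int\sigma^2d\mu\ge h^{2s-d}/K$. So the ratio of the actual integrated errors tends to one whenever $\delta_n\to0$.

In particular, under A3 it suffices that $\sup|g_n-1|\to0$ in probability, at any rate. The spectral condition in Lemma 3.3 of Putter & Young (2001) asks for the rate $n^{-1/2}$.

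## 4. Examples

The first example applies the theorem. The others concern its hypotheses.

**Example 4.1. Approximate likelihood maximisers.** Assume A1–A4. Suppose that the Gaussian log likelihood at $\hat C_n$ is at least that at $C$ minus $o_P(n)$.

For fixed $g$, the log likelihood ratio of $f$ to $gf$ is a constant plus a quadratic form of bounded norm in $n$ standard normal variables. Given the sites, its mean is the divergence and its variance is $O(n)$. The ratio and its mean are both Lipschitz in $g$, in the supremum norm, with constant $O_P(n)$. By Chebyshev's inequality on a finite net, they differ by $o_P(n)$ uniformly on $\mathcal G_n$. Hence $\mathrm{KL}_n(1)=o_P(n)$, and (a)–(f) all hold.

This covers maximum likelihood in the family $a(1+\omega^TA\omega)^{-s}$, where $(a,A)$ ranges over a compact set of positive numbers and positive definite matrices containing the true value. The dimension is arbitrary, and no consistency of the individual parameters is needed.

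**Example 4.2. Contiguity without efficiency.** Let $d=1$, $C(t)=e^{-|t|}$ and $x_0=0$. List the dyadic rationals in $(0,1]$ by increasing denominator. For $n=2,4,8,\dots$ the sites are then $1/n,2/n,\dots,1$. For these $n$ put
$$\hat C_n(t)=C(t)+\frac1{10n}\big(1-n\big||t|-1\big|\big)_+ ,$$
and for other $n$ put $\hat C_n=C$. Since $f(\omega)=1/\{\pi(1+\omega^2)\}$, the perturbed function has
$$g_n(\omega)-1=\frac{(1+\omega^2)\cos\omega}{10n^2}\Big(\frac{\sin(\omega/2n)}{\omega/2n}\Big)^2 .$$
Thus $|g_n-1|\le1/2$. So $\hat C_n$ is a covariance function, and A1, A3 and A4 hold.

The two covariance matrices of $(Z(x_0),\dots,Z(x_n))$ differ only in the entries for the pair $\{0,1\}$. All but two of their relative eigenvalues equal one, and those two lie in $[1/2,3/2]$. The laws are therefore mutually contiguous. The optimal error tends to zero, since $\sigma^2(0)\le2/n$ for $n=2,4,8,\dots$.

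For these $n$, $T_{g_n}$ is the identity. With $v=z_1-z_{1-1/n}$, (2.3) gives $(b_0^{g_n},v)=1/(10n)$, while $\|v\|^2\le2/n$. Hence
$$R_n(0)=F_n(0)\ge1+\frac1{400}\qquad(n=2,4,8,\dots).$$
Theorem 2.1 of Putter & Young (2001) thus fails even for nonrandom $\hat C_n$. Their proof averages the first $M$ squared standardised errors of a subsequence under the $M$th covariance, although each error has been controlled only under its own covariance.

**Example 4.3. The effect of using the data twice.** Assume A1 and A2, fix $x_0\in D$, and write $e=e_{x_0}$ and $\sigma=\sigma(x_0)$. Compute $\xi$ and $e$ from a fixed reference density, which we take to be the true one, and put
$$g_n=1+\tfrac12n^{-1/2}\operatorname{sign}\operatorname{Re}(\xi\bar e).$$
All relative eigenvalues on $x_0,\dots,x_n$ are within $n^{-1/2}/2$ of one. So the laws are mutually contiguous for every outcome, and (a)–(e) hold. We show that (f) fails.

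Work in the units of Section 3. By (2.3),
$$\hat m(x_0)-m(x_0)=\tfrac12n^{-1/2}\int|\operatorname{Re}(\xi\bar e)|f_h+O(\|\xi\|\sigma/n).\tag{4.1}$$
Lemma 2.3, with $\varepsilon=1/4$, gives with probability at least $3/4$ an element $\Psi$ with $(e,\Psi)\ge3\sigma/4$ and $|\Psi|^2f_h\le L\langle\omega\rangle^{-2s}$. Choose a compact set $\Omega$ that avoids the hyperplanes $\omega_l\in\pi\mathbb Z$ and satisfies $L\int_{\Omega^c}\langle\omega\rangle^{-2s}\le1/16$. Then $\int_\Omega|e\Psi|f_h\ge\sigma/2$. As $\Psi$ is bounded on $\Omega$, we get $\int_\Omega|e|f_h\ge\sigma/K$.

Let $\omega\in\Omega$ and $|\zeta|=1$. By (3.2), the conditional variance of $\operatorname{Re}(\zeta\xi(\omega))$ is at least
$$K^{-1}\sum_{y\in\mathbb Z^d\text{ good}}\{\operatorname{Re}(\zeta v_y(\omega))\}^2 .$$
Here $v_y(\omega)=e^{i\omega\cdot y}\{\phi(\omega)+O(\varepsilon)\}$, where $\varepsilon$ now denotes the tolerance defining good points. Also $\cos^2\theta+\cos^2(\theta+\omega_1)\ge1-|\cos\omega_1|$. For small $\varepsilon$, each pair of good points $y$ and $y+(1,0,\dots,0)$ thus contributes at least a positive constant. By Lemma 3.3(i), with probability tending to one the variance is at least $n/K$ for all such $\omega$ and $\zeta$.

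Taking expectations in (4.1) gives $E_X(\hat m(x_0)-m(x_0))\ge\sigma/K$, with probability at least $1/2$ for large $n$. Given the sites, $\xi$ is independent of $e[Z]$, so $R_n=1+\mathcal E_n$. Hence $R_n(x_0)\ge1+1/K$ with the same probability. Condition A4 therefore cannot be dropped from the last assertion of Theorem 2.1.

Moreover, $\limsup R_n(x_0)>1$ for a set of site sequences of probability at least $1/2$. This contradicts the theorem of Putter & Young for a second reason, namely the dependence of the weights on the observations.

**Example 4.4. Failure without comparability.** Assume A1 and A2, and fix $x_0\in D$. The first coordinates of the $x_i-x_0$ are almost surely linearly independent over the rationals. By Kronecker's theorem, we can choose $\omega_n$ so that all $\omega_n\cdot(x_i-x_0)$, $1\le i\le n$, are as close as we please to $\pi/2$ modulo $2\pi$.

Put $\hat C_n(t)=C(t)\cos(\omega_n\cdot t)$. Then $\hat\Sigma_n$ is arbitrarily close to $\Sigma_n$, while the fitted covariances with $Z(x_0)$ are arbitrarily small. We can thus arrange that $\mathrm{KL}_n(1)\le1$, and that $\hat m(x_0)$ is within $1/n$, in mean square, of the generalised least squares estimate of the mean.

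The variance of that estimate is at most the variance of $(Z(x_1)+Z(x_2))/2$, which is less than $C(0)$. So (a) holds, but the predictor is not even consistent.

**Remark 4.1.** The bounds in A3 are needed only up to polynomially large frequencies. Suppose that they hold for $|\omega|\le n^B$, and that
$$\int_{|\omega|>n^B}(1+g_n)f\le n^{-6s/d}.$$
Resetting $g_n$ to one beyond $n^B$ changes $\hat C_n$ by at most $n^{-6s/d}$. With probability tending to one, $x_0,\dots,x_n$ are $n^{-3/d}$-separated. Lemma 2.2(iii) then bounds the eigenvalues of their covariance matrix below by $n^{3-6s/d}/K$.

The fitted quadratic form therefore changes by a relative amount $O(n^{-2})$. As in (2.3), the vector $b_{x_0}^{g_n}$ changes by $O(n^{-2}\sigma(x_0))$. Statements (a) and (c)–(f) are unaffected. The theorem thus applies, with (b) and A4 referring to the reset function. This includes Matérn fits whose exponent stays within $K/\log n$ of $s$ and whose other parameters stay in a compact set.

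## 5. Estimation of the prediction variance

The variance reported with the plug-in predictor is the kriging variance under $\hat C_n$,
$$\hat\sigma^2(x)=(g_ne_x^{g_n},e_x^{g_n}).$$
Unlike the weights, it depends on the scale of $\hat C_n$. Accordingly, the criterion is now the divergence without minimisation over $c$.

**Corollary 5.1.** *Under A1–A3, $\mathrm{KL}_n(1)=o_P(n)$ if and only if, for every $x_0\in D$,*
$$F_n(x_0)\to1\quad\text{and}\quad\hat\sigma^2(x_0)/\sigma^2(x_0)\to1\qquad\text{in probability}.$$
*In that case $(\hat m(x_0)-Z(x_0))/\hat\sigma(x_0)$ is asymptotically standard normal when $x_0$ is drawn uniformly from $D$, independently of the sites and the field. Under A4 this holds for every fixed $x_0\in D$.*

*Proof.* Write $e=e_{x_0}$ and $\hat e=e_{x_0}^{g_n}$. Since $e-\hat e\in V$,
$$\hat\sigma^2(x_0)=(g_n\hat e,e)=c_n\sigma^2(x_0)+(\gamma e,\hat e).$$
If $g_n$ is flat at level $c_n$, then (2.12) gives $\hat\sigma^2(x_0)/\sigma^2(x_0)-c_n\to0$ in probability.

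Lemma 3.1 with $c_n=1$, together with Theorem 2.1, now proves the direct assertion. Conversely, the first limit gives flatness at some level $c_n$, and the second forces $c_n\to1$. So $g_n$ is flat at level one, and Lemma 3.1 applies.

Finally, $(m(x_0)-Z(x_0))/\sigma(x_0)$ is exactly standard normal. The normal limits follow from (2.11) and from (e) or (f), respectively. □
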